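\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}{\bar m}

\begin{document}

\title{Non-adaptive Learning of Random Hypergraphs\\ with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden $k$-uniform hypergraph on $n$ vertices is to be recovered from one batch of queries, each of which reports whether a chosen vertex set spans a hyperedge. Austhof, Reyzin and Tani gave algorithms for Erd\H{o}s-R\'enyi hypergraphs that use $O(\mb\log n)$ queries, where $\mb$ is the expected number of hyperedges. We determine how much of this survives when the hyperedges are only $r$-wise independent. For fixed $k,r\ge2$, constant error probability, and $\mb=\Theta(n^{k\theta})$ with fixed $\theta\in(0,1)$, we find the query complexity up to a constant factor. It is $O(\mb\log n)$ at every such density if and only if $r\ge 2k-2$. Thus pairwise independence is enough for graphs, while for every $k\ge3$ there is a pairwise independent hypergraph with $\mb=\Theta(n^{(k+1)/2})$ that requires $\Omega(n^k)$ queries. We also show that for $k\ge3$ the sparsity level $n^{k/(k-1)}$, assumed in the fast algorithm of Austhof et al., is the exact point beyond which their typical instances cannot all be learned with $O(\mb\log n)$ queries.
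\end{abstract}

\section{INTRODUCTION}

Hyperedge-detection queries model experiments in which several substances are pooled and one sees only whether some group of them reacts. When the experiments can be run one after another, a uniform hypergraph of fixed rank can be learned with a number of queries nearly linear in its size \cite{AC}. When they must be run in a single batch this is impossible, already for graphs \cite{AB}.

Li, Fresacher and Scarlett \cite{LFS} avoided this obstacle by assuming that the graph is drawn from the Erd\H{o}s-R\'enyi model, and Austhof, Reyzin and Tani \cite{ART} did the same for $k$-uniform hypergraphs. The assumption is a strong one, since it makes $\binom nk$ events mutually independent. On the other hand, the analyses use little more than the concentration of a few counts.

In this paper we ask how much independence is needed, and we answer with matching upper and lower bounds. For graphs, pairwise independence turns out to be as good as full independence. For hypergraphs, the amount required grows with the rank.

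\subsection{Background and Related Work}

\paragraph{Learning Random Graphs and Hypergraphs}
For fixed $k$, Austhof et al.\ \cite{ART} give algorithms with $O(\mb\log n)$ queries and slow decoding. Their \texttt{HYPERGRAPH-GROTESQUE} algorithm uses $O(\mb\log^3n)$ queries and decoding time when $\mb=o(n^{k/(k-1)})$, and they ask whether this restriction is necessary. For graphs, Ta and Scarlett \cite{TS} and then Ta \cite{Ta} reduced the decoding time, the latter to $O(\mb\log n)$, with $O(\mb\log n)$ queries. For general $k$, Pham and Ta \cite{PT} obtain $O(\mb\log n)$ queries and decoding time $\mb^{2-1/k}\operatorname{polylog}n$. All of these results are stated for the Erd\H{o}s-R\'enyi model. The worst-case lower bound of Abasi and Bshouty \cite{AB} hides a group testing instance in the neighborhood of an unknown vertex. Our hard instances build on that idea.

\paragraph{Limited Independence}
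Alon and Nussboim \cite{AN} studied which structural properties of random graphs persist under limited independence. In hashing, the amount of independence an algorithm needs is sometimes known exactly, as for linear probing \cite{PPR,PaT}. The large buckets constructed by Knudsen and St\"ockel \cite{KS} are a close analogue of the large links constructed here. We use two established tools: moment bounds for sums of $r$-wise independent variables \cite{SSS}, and the connection between exchangeable $r$-wise independent bits and the moment problem \cite{BGP,PYY}. We are not aware of earlier work on learning hypergraphs under limited independence.

\subsection{Our Results}

Throughout, $k,r\ge2$ and $\theta\in(0,1)$ are fixed, $q=\Theta(n^{-k(1-\theta)})$ and $\mb=q\binom nk$. Let $\mathcal D_r$ be the family of distributions on $k$-uniform hypergraphs on $n$ vertices under which every $k$-set is a hyperedge with probability $q$, and any $r$ of these events are mutually independent.

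We say that a task has \emph{query complexity $\Theta(Q)$ over $\mathcal D_r$} if for every fixed $\delta\in(0,1)$ there are constants $c,C>0$ such that, for all large $n$:
\begin{enumerate}
\item one randomized non-adaptive algorithm with at most $CQ$ queries succeeds with probability at least $1-\delta$ under every distribution in $\mathcal D_r$;
\item under some distribution in $\mathcal D_r$, every non-adaptive algorithm with at most $cQ$ queries succeeds with probability at most $\delta$, even if it knows the distribution and has unlimited decoding time.
\end{enumerate}
Our bounds are expressed through the quantities
\[
\varphi(x)=\min\{x^r,x^{\lceil r/2\rceil}\},\qquad M_i=n^{k-i}\,\varphi(n^iq)\quad(1\le i\le k-1).
\]

\begin{theorem}\label{thm:exact}
Exact recovery has query complexity $\Theta\big(\min\{n^k,\ (\mb+M_1^{k/r})\log n\}\big)$ over $\mathcal D_r$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
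If $r\ge2k-2$, exact recovery has query complexity $\Theta(\mb\log n)$ over $\mathcal D_r$ for every $\theta\in(0,1)$. If $2\le r\le2k-3$, the complexity is $\Theta(\mb\log n)$ for $\theta\le\theta^*$ and $\mb^{1+\Omega(1)}$ for $\theta>\theta^*$, where
\[
\theta^*=1-\min\left\{\frac1r,\ \frac{k-1-\lfloor r/2\rfloor}{k\lceil r/2\rceil-r}\right\}<1.
\]
\end{corollary}

For $k=4$, for example, the thresholds for $r=2,3,4,5$ are $\frac12,\frac23,\frac34,\frac67$. Above the threshold, pooling may be of almost no use. If $k\ge3$, $r=2$ and $q=n^{-(k-1)/2}$, then $M_1=n^2$, so querying every $k$-set is optimal up to a constant, although $\mb=\Theta(n^{(k+1)/2})$. If arbitrary collections of $k$-sets could be tested, as in standard group testing, $O(\mb\log n)$ random tests would suffice for all of $\mathcal D_r$, since only a bound on the number of defectives is needed there \cite{AJS}.

Theorem~\ref{thm:exact} is the case $s=1$ of a result that allows errors.

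\begin{theorem}\label{thm:main}
Let $s=\Theta(n^\sigma)$ be a positive integer, with $\sigma\in[0,k\theta)$ fixed, and let
\[
d_i=\min\big\{M_i^{1/r},\,(M_i/s)^{1/(r-1)}\big\},\qquad K=\mb+\sum_{i=1}^{k-1}d_i^{\,k/i}.
\]
Recovery with fewer than $s$ errors has query complexity $\Theta(\min\{n^k,K\log n\})$ over $\mathcal D_r$. It can also be achieved, with any fixed error probability, using $O(K\log^3n)$ non-adaptive queries and $O(K\log^3n)$ decoding time.
\end{theorem}

The terms with $i>1$ can dominate, which makes the trade-off a staircase. Take $k=6$, $r=2$ and $q=n^{-5/2}$. The exponent of $n$ in the query complexity is $6$ until $\sigma=1$ and falls to $9/2$ at $\sigma=5/4$. It stays there until $\sigma=3/2$, and reaches the Erd\H{o}s-R\'enyi value $7/2$ at $\sigma=11/6$.

We also answer the sparsity question of \cite{ART} in two senses. By Theorem~\ref{thm:main}, $O(\mb\log^3n)$ queries and decoding time suffice for every $\theta$ once $r\ge2k-2$, and in particular in the Erd\H{o}s-R\'enyi model. However, for $k\ge3$, their typical instances can all be learned with $O(\mb\log n)$ queries if and only if $\mb=O(n^{k/(k-1)})$ (Theorem~\ref{thm:typical}). Finally, no fixed order of \emph{approximate} independence suffices at all densities (Proposition~\ref{prop:approx}).

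\section{PRELIMINARIES}

\paragraph{Hypergraphs.}
We write $G=(V,E)$ with $|V|=n$ and $E\subseteq\binom Vk$. The \emph{degree} $\deg(J)$ of a set $J\subseteq V$ is the number of hyperedges containing it, so $\deg(\emptyset)=|E|$. Unspecified constants may depend on the fixed parameters and on the constants implicit in $q$ and $s$. Entropies are in bits, and $\log$ has base $2$.

\paragraph{Problem Setup.}
A query $S\subseteq V$ is \emph{positive} if it contains a hyperedge and \emph{negative} otherwise. The learner knows $n,k,q,r,s$ and $\delta$, chooses all queries before seeing any answer, and outputs a set $\hat E$. The number of errors is $|E\triangle\hat E|$. In lower bounds we fix the learner's random bits and so assume that it is deterministic.

\paragraph{Bernoulli Queries.}
A Bernoulli query with parameter $p$ includes each vertex independently with probability $p$. By Harris's inequality \cite{JLR}, decreasing events of such a set are positively correlated.

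\paragraph{Fano's Inequality.}
We use the following form (see \cite{DW}). Let $X$ be uniform on a finite set, and let an estimate be computed from an observation $Y$. If each possible estimate counts as a success for at most a fraction $\gamma<1$ of the values of $X$, then
\begin{equation}\label{eq:fano}
\Pr[\text{success}]\le\frac{I(X;Y)+1}{\log(1/\gamma)}.
\end{equation}

\section{THE \texttt{GUARDED-COMP} ALGORITHM}\label{sec:upper}

In this section we prove the upper bounds in Theorem~\ref{thm:main}. We first learn those hyperedges of an arbitrary hypergraph that are not crowded by others. We then show that under $\mathcal D_r$ few hyperedges are crowded.

\begin{definition}[Light Hyperedges]
Given $y,L\ge1$, a $(k-i)$-set $J$ with $1\le i\le k$ is \emph{heavy} if $\deg(J)>yL^i$. A hyperedge is \emph{light} if it has no heavy subset.
\end{definition}

Set $p=1/(2^{k+2}yL)$. If $x$ is a light hyperedge and $J\subseteq x$, then grouping hyperedges $e$ according to $e\cap J$ gives
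\begin{equation}\label{eq:load}
\sum_{e\in E:\,e\not\subseteq J}p^{|e\setminus J|}\le\sum_{i=1}^k\binom ki yL^ip^i\le2^kyLp=\frac14.
\end{equation}

\subsection{Learning the Light Hyperedges}

The \texttt{COMP} rule \cite{AJS,ART} returns every $k$-set that lies in no negative query. Around a heavy set it may return many non-edges. We prevent this by first checking that a candidate had a fair chance of being eliminated.

\begin{algorithm}[ht]
\caption{\texttt{GUARDED-COMP}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Parameters $y,L$ and query access to $G$.
\State Make $t=\lceil(k+1)(4/p)^k\ln n\rceil$ independent Bernoulli queries with parameter $p$.
\State Call a $(k-1)$-set \emph{clear} if it lies in at least $tp^{k-1}/2$ negative queries.
\State \textbf{Return} the $k$-sets that lie in no negative query and whose $(k-1)$-subsets are all clear.
\end{algorithmic}
\end{algorithm}

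\begin{lemma}\label{lem:comp}
For every $k$-uniform hypergraph, with probability $1-O(1/n)$, Algorithm~\ref{alg} returns all light hyperedges and no non-edge. If $y$ is constant and $L\le n^{O(1)}$, the same guarantee can be achieved with $O(L^k\log^3n)$ non-adaptive queries and decoding time.
\end{lemma}

\begin{proof}
Let $S$ be a Bernoulli query, and for a $(k-1)$-set $J$ let $f(J)=\Pr[S\text{ is negative}\mid J\subseteq S]$. The number of negative queries containing $J$ is binomial with mean $tp^{k-1}f(J)$. By the Chernoff bound, except with probability $n^{k-1}e^{-tp^{k-1}/24}\le1/n$, every $J$ with $f(J)\ge3/4$ is clear and no $J$ with $f(J)\le1/4$ is clear. By \eqref{eq:load}, every $(k-1)$-subset of a light hyperedge has $f\ge3/4$. Hence all light hyperedges are returned.

Now let $x\notin E$ be a $k$-set with $f(x\setminus\{v\})>1/4$ for all $v\in x$. Let $A_v$ be the event that $(S\setminus x)\cup(x\setminus\{v\})$ contains no hyperedge. This is a decreasing event of $S\setminus x$, and $\Pr[A_v]\ge f(x\setminus\{v\})$. Every hyperedge omits some vertex of $x$, so if all the $A_v$ hold then $S\cup x$ is negative. By Harris's inequality, $S$ contains $x$ and is negative with probability at least $(p/4)^k$. Thus $x$ survives all $t$ queries with probability at most $n^{-k-1}$, and a union bound proves the first claim.

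For the second claim we run \texttt{HYPERGRAPH-GROTESQUE} with bundles of density $p$. For fixed $k$ and any set $B\subseteq V$, Sections~4.2 and~4.3 of \cite{ART} provide two non-adaptive procedures. The first decides whether $B$ contains exactly one hyperedge, with error probability $\delta'$, using $O(\log(1/\delta'))$ queries and time. The second finds that hyperedge, when it is unique, using $O(\log^2n)$ queries and time. Apply both to each of $t$ Bernoulli sets $B$ with parameter $p$, taking $\delta'=1/(tn)$, and keep the hyperedges found in the sets accepted by the first. By \eqref{eq:load} with $J=x$, a light hyperedge $x$ is the only hyperedge of a given $B$ with probability at least $3p^k/4$. A union bound again finishes the proof.
\end{proof}

\subsection{Counting the Other Hyperedges}

The following moment bound is proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:tail}
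Let $X$ be a sum of $r$-wise independent Bernoulli$(q)$ variables, with $\E X\le\mu$. Then
\[
\E\big[X^r\mathbf 1\{X\ge2\mu+2r\}\big]\le C_r\,\varphi(\mu).
\]
\end{lemma}

\begin{proof}[\bf Proof of the upper bounds in Theorem~\ref{thm:main}]
Take $L=K^{1/k}$ and a constant $y\ge2k^k+2r$. For $1\le i\le k-1$ we have $L^i\ge d_i$. Also $n^iq\le(n^kq)^{i/k}\le k^kL^i$, so $yL^i\ge2n^iq+2r$.

Let $Z_i$ be the sum of $\deg(J)^r$ over the heavy $(k-i)$-sets $J$. Lemma~\ref{lem:tail} with $\mu=n^iq$ gives $\E Z_i\le C_rM_i$. By Markov's inequality, with probability $1-O(1/y)$ the empty set is not heavy and $Z_i\le yM_i/k$ for all $1\le i\le k-1$. Suppose that this holds.

If $d_i=M_i^{1/r}$, there is no heavy $(k-i)$-set, since one would give $Z_i>y^rM_i$. Otherwise $d_i^{r-1}=M_i/s$, and the number of hyperedges containing a heavy $(k-i)$-set is at most
\[
\frac{Z_i}{(yL^i)^{r-1}}\le\frac{yM_i/k}{y^{r-1}M_i/s}\le\frac sk.
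\]
So fewer than $s$ hyperedges fail to be light. For $y$ large in terms of $\delta$, Lemma~\ref{lem:comp} gives both the $O(K\log n)$ query bound and the fast variant. The bound $n^k$ is attained by querying every $k$-set.
\end{proof}

\section{HARD INSTANCES}\label{sec:lower}

The lower bound has three steps.
\begin{enumerate}
\item We move some of the mass of a binomial distribution to a value $d$ far above its mean, without changing its first $r$ moments (Section~\ref{ssec:moments}).
\item We show that $d$ random hyperedges through an unknown $(k-i)$-set are hard to learn, because a query likely to contain that set is almost certain to be positive when it does (Section~\ref{ssec:links}).
\item We use the first step independently at many $(k-i)$-sets, so that some of them receive $d$ hyperedges (Section~\ref{ssec:proof}).
\end{enumerate}

\subsection{Matching Moments}\label{ssec:moments}

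The next lemma is a converse to Lemma~\ref{lem:tail}.

\begin{lemma}\label{lem:moments}
Let $U$ be sufficiently large, $q\le1/2$ and $\mu=Uq$. For every integer $d$ with $(r+2)(\mu+1)\le d\le U$, there is a distribution on $\{0,\dots,U\}$ that has the same first $r$ moments as $\operatorname{Bin}(U,q)$ and gives mass at least $c_r\varphi(\mu)/d^r$ to $d$.
\end{lemma}

\begin{proof}
Let $B$ be the binomial mass function. For integer nodes $0\le x_0<\dots<x_r<d$, put
\[
\lambda_j=\prod_{l\ne j}\frac{d-x_l}{x_j-x_l},\qquad \omega=\mathbf 1_{\{d\}}-\sum_{j=0}^r\lambda_j\mathbf 1_{\{x_j\}}.
\]
By Lagrange interpolation, $\sum_x\omega(x)g(x)=0$ for every polynomial $g$ of degree at most $r$. So $B+\alpha\omega$ has total mass $1$ and the correct moments, and the same holds if $\omega$ is averaged over several choices of nodes. We need to keep it nonnegative for $\alpha=c_r\varphi(\mu)/d^r$.

If $\mu\le1$, take $x_j=j$. Then $|\lambda_j|\le d^r$ and $B(j)=\Omega(\mu^j)=\Omega(\varphi(\mu))$, which suffices.

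If $\mu>1$, let $w=\lceil\sqrt\mu\rceil$. For $a\in\{0,\dots,w-1\}$ take $x_j=\lceil\mu\rceil+a+jw$, except that $x_0=0$ when $r$ is odd. All nodes are below $d$. For even $r$ we have $|\lambda_j|\le d^r/w^r\le d^r/\varphi(\mu)$. For odd $r$, the coefficient $\lambda_0$ is a product of $r$ negative factors, so $\omega(0)>0$, while
\[
|\lambda_j|\le\frac{d^r}{\mu w^{r-1}}\le\frac{d^r}{\varphi(\mu)}\qquad(j\ge1).
\]
Average $\omega$ over $a$. The nonzero nodes for different pairs $(a,j)$ are distinct. The average is therefore at least $-d^r/(w\varphi(\mu))$ at each of them, and it is nonnegative elsewhere.

It remains to see that $B(x)=\Omega(1/w)$ at each nonzero node. The mode $\lfloor(U+1)q\rfloor\le\lceil\mu\rceil$ has mass $\Omega(1/w)$ by Chebyshev's inequality. Each nonzero node is $O(w)$ steps above it, and at each of these steps
\[
\frac{B(x+1)}{B(x)}=\frac{\mu}{x+1}\cdot\frac{U-x}{U-\mu}\ge e^{-O(1/w)}.\qedhere
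\]
\end{proof}

\subsection{Hidden Links}\label{ssec:links}

Fix $1\le i\le k-1$, let $N=\lfloor n/k\rfloor$, and choose disjoint $N$-sets $V_1,\dots,V_{k-i},W\subseteq V$. A \emph{core} is a set consisting of one vertex from each of $V_1,\dots,V_{k-i}$. The \emph{link} of a core $J$ is $\{e\in\binom Wi: J\cup e\in E\}$. Each core has $U=\binom Ni$ potential hyperedges of this form, and different cores have none in common.

\begin{lemma}\label{lem:links}
Let $1\le d\le U/2$. Fix $b\ge1$ distinct cores and any hypergraph in which their links are empty. Give each of these cores an independent, uniformly random link of size $d$, and then relabel the vertices by a uniformly random permutation $\pi$. Any algorithm with $t$ non-adaptive queries makes at most $bd/20$ errors with probability
\[
O\left(\frac{t\,d^{-k/i}+1/d}{\log(U/d)}\right),
\]
where the constant depends only on $k$.
\end{lemma}

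\begin{proof}
For a query $S$ and one of the $b$ cores $J$, let $Y_{S,J}$ indicate that $\pi(J\cup e)\subseteq S$ for some $e$ in the link of $J$. We claim that
\begin{equation}\label{eq:entropy}
H(Y_{S,J}\mid\pi)\le H(Y_{S,J}\mid\pi(J))=O(d^{1-k/i}).
\end{equation}

Write $z=|S|d^{1/i}/n$, so that $z\le|S|$. We have $Y_{S,J}=0$ unless $\pi(J)\subseteq S$, and
\[
\Pr[\pi(J)\subseteq S]\le(|S|/n)^{k-i}=z^{k-i}d^{1-k/i}.
\]
Condition on a value of $\pi(J)$ inside $S$, and suppose that $z\ge8k^2$. Then $R=|S\cap\pi(W)|$ is hypergeometric with mean at least $|S|/(4k)$. By the Chernoff bound \cite{JLR}, $R\ge|S|/(8k)\ge i$ except with probability $e^{-z/(32k)}$. In that case $S$ contains a fraction $\binom Ri/\binom Ni\ge(|S|/(8k^2n))^i$ of the $i$-subsets of $\pi(W)$. The link misses all of them with probability at most $\exp(-(z/(8k^2))^i)$.

It follows that, for every value of $z$, the conditional probability of $Y_{S,J}=0$ is $O(e^{-cz})$ for some $c=c(k)>0$. A bit that is $0$ with probability $u$ has entropy at most $2\sqrt u$. Hence
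\[
H(Y_{S,J}\mid\pi(J))=O\big(z^{k-i}e^{-cz/2}d^{1-k/i}\big),
\]
which proves \eqref{eq:entropy}.

Now reveal $\pi$ to the decoder after the queries have been chosen. The answers are a function of $\pi$ and the bits $Y_{S,J}$. By \eqref{eq:entropy}, their mutual information with the $b$ links, conditional on $\pi$, is $O(tb\,d^{1-k/i})$.

Given $\pi$, the tuple of links is uniform over $\binom Ud^b\ge(U/d)^{bd}$ values. The number of these within $bd/20$ errors of a given output is at most
\[
\sum_{j\le bd/20}\binom{bU}{j}\le\left(\frac{20eU}{d}\right)^{bd/20}\le\left(\frac Ud\right)^{bd/2},
\]
because $20e<2^6\le(U/d)^6$. Apply \eqref{eq:fano} with $\gamma=(U/d)^{-bd/2}$ for each $\pi$, and average.
\end{proof}

\subsection{Proofs of the Main Results}\label{ssec:proof}

\begin{proof}[\bf Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose first that $d_i^{k/i}\le\mb$ for all $i$, so that $K\le k\mb$. We use the Erd\H{o}s-R\'enyi model and the usual counting argument. There are at most $2^t$ outputs, and each is correct up to fewer than $s$ errors for at most $n^{ks}$ hypergraphs. The success probability is thus at most
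\begin{equation}\label{eq:count}
\Pr[|E|<\mb/2]+2^tn^{ks}q^{\mb/2}.
\end{equation}
Since $s=o(\mb)$, this is $o(1)$ when $t\le c\,\mb\log n$ for a small constant $c$.

Otherwise choose $i$ to maximize $d_i^{k/i}$, so that $d_i>\mb^{i/k}$ and $K\le kd_i^{k/i}$. With the notation of Section~\ref{ssec:links}, let
\[
d=\lfloor\eta\min\{d_i,U\}\rfloor
\]
for a small constant $\eta\le1/2$. Then $d=\Omega(n^iq^{i/k})$. As $i<k$, this is $\omega(Uq+1)$, so Lemma~\ref{lem:moments} applies.

\emph{The distribution.} Independently for each core, draw $X$ from the distribution of Lemma~\ref{lem:moments}, and give the core a uniformly random link of size $X$. Include each $k$-set that is not a potential hyperedge of any core independently with probability $q$. Finally, relabel the vertices uniformly at random.

For $j\le r$, any $j$ given potential hyperedges of one core are all present with probability $\E\binom Xj/\binom Uj=q^j$, because $X$ has the first $r$ moments of the binomial. By inclusion-exclusion, the potential hyperedges of a core are $r$-wise independent with marginal $q$. This property is preserved by combining independent blocks and by averaging over relabelings. So the distribution belongs to $\mathcal D_r$.

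\emph{Hardness.} The number $b$ of cores with $X=d$ is binomial, with mean
\[
\Lambda\ge N^{k-i}c_r\varphi(Uq)/d^r\ge c'M_i/d^r,
\]
where $c'>0$ depends only on $k$ and $r$. Since $d\le\eta d_i$, the two terms in the definition of $d_i$ give
\[
\Lambda\ge c'\eta^{-r}\qquad\text{and}\qquad\Lambda d\ge c'\eta^{1-r}s.
\]
By Chebyshev's inequality, $b\ge\Lambda/2$ with probability at least $1-4/\Lambda$. For $\eta$ small in terms of $\delta$, we therefore have $bd/20\ge s$ with probability at least $1-\delta/2$.

Condition on such a set of $b$ cores and on everything outside their links, before relabeling. This is the situation of Lemma~\ref{lem:links}. As $d\to\infty$, the conditional success probability is at most $\delta/2$ whenever $t\le c\,d^{k/i}\log(U/d)$ for a small constant $c$.

Finally, $d_i=\Theta(n^a)$ for some constant $a$. If $a<i$, then $d^{k/i}\log(U/d)=\Theta(K\log n)$. If $a\ge i$, then $d=\Theta(n^i)$ and $d^{k/i}\log(U/d)=\Theta(n^k)$.
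\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exact}]
For $s=1$, either $d_i=M_i^{1/r}$ or both of these numbers are below $1$. So it is enough to show that $M_i^{k/(ri)}\le\max\{M_1^{k/r},n^kq\}$ for each $i$. Write
\begin{equation}\label{eq:Mi}
M_i=\min_{h\in\{r,\lceil r/2\rceil\}}n^{i(h-1)}\cdot n^kq^h.
\end{equation}
If $n^kq^r\ge1$, then $n^kq^h\ge1$ for both values of $h$, and so $M_i\le M_1^i$. Otherwise
\[
M_i\le n^{i(r-1)}(n^kq^r)^{i/k}=(n^kq)^{ri/k}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:threshold}]
By \eqref{eq:Mi}, $M_1^{k/r}=O(\mb)$ if and only if $h-1+k-kh(1-\theta)\le r\theta$ for one of the two values of $h$. These two conditions read
\[
1-\theta\ge\frac1r\qquad\text{and}\qquad(1-\theta)\big(k\lceil r/2\rceil-r\big)\ge k-1-\lfloor r/2\rfloor.
\]
If $r\ge2k-2$, the second always holds, since its left side is nonnegative and its right side is not positive. If $2\le r\le2k-3$, at least one holds exactly when $\theta\le\theta^*$. When both fail, $M_1^{k/r}$ and $n^k$ each exceed $\mb$ by a positive power of $n$.
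\end{proof}

\section{OTHER LOWER BOUNDS}\label{sec:other}

Lemma~\ref{lem:links} also limits two other relaxations of the Erd\H{o}s-R\'enyi model. The proofs are in Appendix~\ref{app:other}.

\paragraph{Typical Instances.}
Fix $\varepsilon\in(0,1)$ and $\nu>0$. Let $P_G$ be the probability that a Bernoulli query with $p^k=\nu/\mb$ is positive. The typical set $\mathcal T(\varepsilon)$ of \cite{ART} consists of the hypergraphs such that:
\begin{enumerate}
\item $|E|$ is within a factor $1\pm\varepsilon$ of $\mb$;
\item every vertex has degree at most $kn^{k-1}q$ if $\theta>1/k$, and at most $\log n$ if $\theta\le1/k$;
\item $P_G$ is within a factor $1\pm\varepsilon$ of $1-e^{-\nu}$.
\end{enumerate}

\begin{theorem}\label{thm:typical}
Let $k\ge3$. The least number of queries with which a randomized non-adaptive algorithm can exactly recover each $G\in\mathcal T(\varepsilon)$ with probability at least $2/3$ is
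\[
\Theta\big(\min\{n^k,\ (\mb+(\mb/n)^k)\log n\}\big).
\]
This is $O(\mb\log n)$ if and only if $\mb=O(n^{k/(k-1)})$.
\end{theorem}

Beyond that sparsity level, then, no nearly linear bound can follow from typicality alone. This affects the analysis of \texttt{COMP} in \cite{ART}, whose degree estimate accounts only for hyperedges that meet a candidate in a single vertex. The conclusion that $O(\mb\log n)$ queries suffice in the Erd\H{o}s-R\'enyi model remains true, by \cite{PT} or by Corollary~\ref{cor:threshold}.

\paragraph{Approximate Independence.}
The number $2k-2$ comes from cancellation in central moments, which a relative error of $o(1)$ can destroy.

\begin{proposition}\label{prop:approx}
Let $k,r\ge2$ and $1-1/r<\theta<1$. There is a distribution under which every pattern of presence and absence on any $r$ of the $k$-sets has $1+o(1)$ times its Erd\H{o}s-R\'enyi probability, and for which exact recovery with any fixed positive probability requires $\mb^{1+\Omega(1)}$ non-adaptive queries.
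\end{proposition}

\section{OPEN PROBLEMS}

Our constants depend on $k$, $r$ and the error probability. It would be interesting to determine this dependence, and to see whether a threshold near $2k$ persists when the rank grows with $n$. Another question is whether two batches of $O(\mb\log n)$ queries suffice to learn every pairwise independent hypergraph of fixed rank.

\appendix

\section{PROOFS FOR SECTION~\ref{sec:upper}}\label{app:upper}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tail}]
A polynomial of degree at most $r$ in $X$ has the same expectation as when $X$ is binomial.

Suppose that $\mu\le1$. The polynomial $2^rX(X-1)\cdots(X-r+1)$ is nonnegative on the nonnegative integers, and is at least $X^r$ when $X\ge2r$. Its expectation is at most $2^r\mu^r=2^r\varphi(\mu)$.

Suppose that $\mu>1$, and let $a=\lfloor r/2\rfloor$. The polynomial $2^rX^{r-2a}(X-\E X)^{2a}$ is nonnegative for $X\ge0$, and is at least $X^r$ when $X\ge2\mu$. For each fixed $j$, a binomial variable with mean at most $\mu$ has $2j$-th central moment $O(\mu^j)$. This settles the case of even $r$. For odd $r$, the Cauchy--Schwarz inequality, applied to the binomial variable, bounds the expectation by $O(\sqrt{\mu^2\cdot\mu^{2a}})=O(\mu^{\lceil r/2\rceil})$.
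\end{proof}

\section{PROOFS FOR SECTION~\ref{sec:other}}\label{app:other}

Use the notation of Section~\ref{ssec:links} with $i=1$, so that $U=N$. For $d\le N/2$, define a distribution $\mathcal S_d$ as follows. Sample an Erd\H{o}s-R\'enyi hypergraph, replace the link of one fixed core by a uniformly random link of size $d$, and relabel the vertices uniformly at random. If $d\to\infty$, then by Lemma~\ref{lem:links} with $b=1$, exact recovery under $\mathcal S_d$ with any fixed positive probability requires
\begin{equation}\label{eq:star}
t=\Omega\big(d^k\log(N/d)\big).
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:typical}]
For the upper bound take $L=\max\{\mb^{1/k},\mb/n\}$. In a typical hypergraph every nonempty set has degree $O(L)$, and $|E|=O(L^k)$. So all hyperedges are light for a suitable constant $y$, and Lemma~\ref{lem:comp} applies. Alternatively, we may query every $k$-set.

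For the lower bound, recall that an Erd\H{o}s-R\'enyi hypergraph lies in $\mathcal T(\varepsilon/2)$ with probability $1-o(1)$ \cite[Section~3]{ART}. Indeed, the first two conditions follow from Chernoff bounds. The third follows from the inequalities of Harris and Janson \cite{JLR}, because the sum of $p^{|e\cup e'|}$ over distinct intersecting hyperedges $e,e'$ has expectation $O(1/(np))=o(1)$. Hence \eqref{eq:count} gives $t=\Omega(\mb\log n)$, which is the claim when $\theta\le1/(k-1)$.

If $\theta>1/(k-1)$, consider $\mathcal S_d$ with $d=\lfloor\min\{n^{k-1}q,N/2\}\rfloor$. With probability $1-o(1)$, all vertex degrees are at most $2n^{k-1}q$ before the replacement, and so at most $3n^{k-1}q\le kn^{k-1}q$ after it. With probability $1-o(1)$, the replacement changes $o(\mb)$ hyperedges, each of which changes $P_G$ by at most $p^k=\nu/\mb$. So a sample from $\mathcal S_d$ lies in $\mathcal T(\varepsilon)$ with probability $1-o(1)$. By \eqref{eq:star}, $t=\Omega((\mb/n)^k\log n)$ if $\theta<2/k$, and $t=\Omega(n^k)$ otherwise.
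\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:approx}]
Since $\theta>1-1/r$, we can choose $a$ with
\[
\theta<a<\min\{1,\ 1-k(1-\theta)+(k-1)/r\}.
\]
Take $\mathcal S_d$ with $d=\lfloor n^a\rfloor$. By \eqref{eq:star}, learning requires $\Omega(n^{ka})=\mb^{1+\Omega(1)}$ queries.

For $1\le j\le r$, any $j$ given $k$-sets all belong to the $d$ planted hyperedges with probability $O(n^{1-k}(d/n)^j)$. This holds because the relabeled core must be one of the $k$ subsets of size $k-1$ of the first set, and the link must then contain $j$ prescribed vertices. By the choice of $a$, this probability is $o(q^j)$.

Let $F$ be a family of at most $r$ sets of size $k$. Summing over the subfamily of $F$ that is planted gives $\Pr[F\subseteq E]\le(1+o(1))q^{|F|}$. Conversely, with probability $1-o(1)$ no member of $F$ contains the relabeled core, so $\Pr[F\subseteq E]\ge(1-o(1))q^{|F|}$. Both estimates are uniform in $F$. Since $q=o(1)$, inclusion-exclusion extends them to all patterns on $r$ sets.
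\end{proof}

\end{document}
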